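\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\fair}{\mathrm{fair}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Optimal Rates for Fair Regression\\ under Approximate Demographic Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate demographic parity limits the Wasserstein distance between the
prediction distributions of any two groups. Wang, Zhang and Wong estimate the
optimal fair quantile functions with squared error $\rho^2+n^{-1}$, where $\rho$
is the error of a first-stage regression and $n$ is the calibration sample size.
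Their estimator needs the conditional expected loss in closed form. We remove
this requirement and lower the dependence on $\rho$. If the slope of the expected
loss has H\"older smoothness $\beta\ge1$ in the within-group rank, an estimator
built from observed losses has squared error
$\rho^{(4\beta+2)/(\beta+2)}+n^{-2\beta/(2\beta+1)}$. The earlier assumptions
already give $\beta=1$, and the exponent of $\rho$ rises from $2$ toward $4$ as
$\beta$ grows. When the expected loss is known, a combined estimator has this
first-stage term and is never slower than the earlier one. We also prove that the
fair quantile functions are Lipschitz, which gives rates for the final predictor.
All rates are matched by minimax lower bounds, without logarithmic factors.
\end{abstract}

\section{Introduction}

A regression rule satisfies \emph{demographic parity} (DP) when its predictions
have one distribution in all sensitive groups. Optimal transport describes the
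most accurate such rule \citep{chzhen2020,legouic2020,feng2026}. Since exact
equality can be expensive, \citet{wang2026} ask only that any two of these
distributions lie within Wasserstein distance $\epsilon$. The solution is a tuple
$\bQ^{\fair}$ of \emph{fair quantile functions}, one per group. They specify what
each group should be predicted at each rank, and where disparity remains.

The main statistical result of \citet[Theorem~2]{wang2026} concerns a plug-in
estimator $\tilde\bQ$. If a first-stage regression has $L_2$ error $\rho$ and the
calibration sample has size $n$, then
\begin{equation}\label{eq:old}
\|\tilde\bQ-\bQ^{\fair}\|_2^2=O_p(\rho^2+n^{-1}).
\end{equation}
The whole first-stage error appears in this bound, although the target consists
of functions of one variable. The estimator also needs the conditional expected
loss, called the \emph{induced cost}, which is rarely available in quantile or
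robust regression. For the final predictor, they prove consistency under an added
continuity assumption, but give no rate.

In this paper we determine the optimal rates, with and without knowledge of the
cost. The starting point is that an inaccurate first stage only \emph{permutes}
the ranks within a group. A permutation changes a smooth average over ranks by an
amount of second order. Observed losses, arranged by fitted rank, can therefore
be more informative than the fitted scores themselves.

\subsection*{Our Contributions}

Let $\beta\ge1$ be the smoothness index in Assumption~\ref{a:smooth} below. The
conditions behind \eqref{eq:old} imply that assumption with $\beta=1$. Throughout,
\[
\gamma:=\frac{2\beta+1}{\beta+2}\in[1,2),\qquad \eta_n:=n^{-2\beta/(2\beta+1)}.
\]
Table~\ref{tab} lists the results. The upper bounds hold for any fixed number of
groups, uniformly in the Wasserstein order and the tolerance.

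\begin{itemize}
\item \textbf{A faster rate that does not need the cost.} For convex losses with
square-integrable slopes, a finite convex program estimates $\bQ^{\fair}$ at rate
$\rho^{2\gamma}+\eta_n$. It uses neither the induced cost nor $\rho$. The rate is
strictly faster than \eqref{eq:old} whenever $\beta>1$ and $\eta_n\ll\rho^2\ll1$.
With a known cost and a bound on $\rho$, a combined estimator attains the better
of the two rates.

\item \textbf{Regularity and prediction.} The fair quantile functions are
Lipschitz. The continuity assumption of \citet[Corollary~1]{wang2026} is thus
automatic, and we obtain rates for the final predictor.

\item \textbf{Optimality.} Every term in these rates is necessary. In particular,
\eqref{eq:old} cannot be improved at $\beta=1$, and the plug-in estimator fails to
be minimax for every $\beta>1$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Squared-error rates. The last two rows are minimax optimal.}\label{tab}
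\begin{tabular}{lll}
\toprule
& Fair quantile functions & Final predictor\\
\midrule
\citet{wang2026}, known cost & $\rho^2+n^{-1}$ & $o_p(1)$\\
This paper, known cost & $\rho^{2\gamma}+\min\{\rho^2,\eta_n\}+n^{-1}$ & $\rho^2+n^{-1}$\\
This paper, unknown cost & $\rho^{2\gamma}+\eta_n$ & $\rho^2+\eta_n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The formulation, the plug-in estimator and the use of strong convexity to compare
optimizers come from \citet{wang2026}. They also propose attaching observed losses
to ordered scores, as a computational proxy without a guarantee. For strict DP and
unknown cost, \citet{feng2026} obtain the squared rate
$(\rho^2\log n+n^{-1})^{(2k+1)/(2k+3)}$. They assume sub-Gaussian first-stage
errors of scale $\rho$ and $k\ge2$ bounded derivatives of the fair quantile
function. Our exponents at $\beta=k$ are larger in both $\rho$ and $n^{-1}$,
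though we place smoothness on the input of the fairness problem and they place it
on the solution. For strict DP and squared loss, \citet{chzhen2020} and
\citet{fukuchi2025} bound the error of the final predictor. The latter obtains a
first-stage term of order $\rho^2$ by assuming Lipschitz transport maps.

Several tools have antecedents outside fairness. \citet{kallus2023} shows that a
tail average of a conditional mean can be estimated with no first-order effect of
the first stage, under a sup-norm condition on that stage. Lemma~\ref{lem:second}
is a localized $L_2$ form of this phenomenon. Smoothing responses against ranks
goes back to \citet{yang1981}. Our clipping rule is related to the
interval-intersection method of \citet{gn1997}, and to the variants of Lepski's
method that \citet{liu2019} use for contaminated data. Minimax analysis around a
given first stage, and the device of hiding a perturbation in many small cells,
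follow \citet{bkw2023}.

Section~\ref{sec:setup} gives the population problem and the regularity theorem.
Section~\ref{sec:est} constructs the estimators, Section~\ref{sec:theory} states
the upper and lower bounds, and Section~\ref{sec:conc} concludes. The proofs are
in the appendix.

\section{Problem Setup and Population Characterization}\label{sec:setup}

We observe covariates $X\in\mathcal X$, a group $S\in\{1,\dots,K\}$ and a response
$Y$. The group weights $r_s=\PP(S=s)$ are at least $r_{\min}>0$. A prediction
$q\in\mathcal I=[a,b]$ incurs loss $\ell(Y,q)$. The following two assumptions
collect the score, density and cost conditions of \citet{wang2026}, except that
the cost need not be known.

\begin{assumption}[Latent score]\label{a:score}
There are a measurable score $f^*$ with values in $\mathcal I$ and an induced cost
$\mathcal C$ such that, for all $q\in\mathcal I$,
\[
\E\{\ell(Y,q)-\ell(Y,a)\mid X,S\}=\mathcal C(f^*(X,S),q)-\mathcal C(f^*(X,S),a).
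\]
Given $S=s$, the score is supported on an interval, where it has a density with
values in $[\underline c,\bar c]\subset(0,\infty)$.
\end{assumption}

The identity holds if $Y\perp(X,S)\mid f^*(X,S)$. For squared loss it also holds
when $f^*$ is the conditional mean. Let $F_s^*$ and $Q_s^*$ be the distribution
and quantile functions of the score in group $s$.

\begin{assumption}[Regular cost]\label{a:cost}
The derivative $\Psi=\partial_q\mathcal C$ exists on $\mathcal I^2$. For positive
constants $\sigma,\mu,L_z$, it satisfies $|\Psi|\le\sigma$ and
\[
\{\Psi(z,q)-\Psi(z,q')\}(q-q')\ge\mu(q-q')^2,\qquad
|\Psi(z,q)-\Psi(z',q)|\le L_z|z-z'|.
\]
\end{assumption}

\subsection{Characterization via Quantile Functions}

Let $\mathcal Q_{\mathcal I}$ be the set of nondecreasing left-continuous maps
from $(0,1)$ to $\mathcal I$. On the line, the distance $W_p$ is the $L_p$
distance between quantile functions. For $p\in[1,\infty]$ and $\epsilon\ge0$, the
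feasible set and objective are
\[
\mathcal K=\{\bQ\in\mathcal Q_{\mathcal I}^K:\|Q_i-Q_j\|_p\le\epsilon\ \text{for all }i<j\},
\qquad
G(\bQ)=\sum_sr_s\int_0^1\mathcal C(Q_s^*(u),Q_s(u))\,du.
\]
For tuples, write $\|\bQ\|_2^2=\sum_sr_s\|Q_s\|_2^2$. In this norm $\mathcal K$ is
compact and convex, and $G$ is continuous and strongly convex. Hence $G$ has a
unique minimizer $\bQ^{\fair}$ on $\mathcal K$. The target predictor is
\[
f^*_{\fair}(x,s)=Q_s^{\fair}\{F_s^*(f^*(x,s))\}.
\]
When $\partial^2_{zq}\mathcal C<0$, it has the smallest risk among approximately
fair predictors \citep[Section~2]{wang2026}. Our proofs do not use this sign
condition.

The problem depends on the distribution only through the weights and the
\emph{slope profiles}
\[
\psi_s(u,q):=\Psi(Q_s^*(u),q).
\]
These are Lipschitz in $u$ with constant $L:=L_z/\underline c$. By convexity, a
tuple $\bQ\in\mathcal K$ equals $\bQ^{\fair}$ if and only if
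\begin{equation}\label{eq:vi}
\sum_sr_s\int_0^1\psi_s(u,Q_s(u))\{Q^\circ_s(u)-Q_s(u)\}\,du\ge0
\qquad\text{for all }\bQ^\circ\in\mathcal K.
\end{equation}

\subsection{Regularity of the Fair Quantile Functions}

\begin{theorem}[Lipschitz regularity]\label{thm:lip}
Under Assumptions~\ref{a:score} and \ref{a:cost}, for all $K$, $p$, $\epsilon$ and
$u,v\in(0,1)$,
\[
\sum_sr_s\{Q_s^{\fair}(v)-Q_s^{\fair}(u)\}^2\le(L/\mu)^2(v-u)^2.
\]
\end{theorem}

More smoothness cannot be expected. The two-group solutions of \citet{wang2026}
for $p=1$ and $p=\infty$ involve soft-thresholding and clipping, which create
corners from smooth inputs. We therefore smooth the slope profiles, and impose
fairness afterward.

\section{Estimation Procedure}\label{sec:est}

\subsection{Stage 1: Ordering by the fitted score}

A regression $\hat f$ with values in $\mathcal I$ is fitted on a training sample.
The calibration sample consists of $n$ further independent copies of $(X,S,Y)$.
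Let $n_s$ be the size of group $s$ in it, and $\hat r_s=n_s/n$. If some group is
empty, all estimators below are set to the constant $a$.

Order group $s$ by fitted score, breaking ties by observation index. Let
$\hat Z_{s,1}\le\dots\le\hat Z_{s,n_s}$ be the fitted scores and
$Y_{s,1},\dots,Y_{s,n_s}$ the corresponding responses. Let $\dot\ell(y,q)$ be the
right derivative of the loss in $q$, or the left derivative if $q=b$. Set
\[
g_s(t,q)=\dot\ell(Y_{s,\lceil n_st\rceil},q),\qquad t\in(0,1].
\]

\subsection{Stage 2: Slope profile estimation}

This stage takes as inputs a smoothness index $\beta\ge1$ and a constant $H>0$.
Put $k=\lceil\beta\rceil-1$. Let $\pi_0,\dots,\pi_k$ be the orthonormal
polynomials on $[0,1]$ for the weight $t(1-t)$, and define
\[
\kappa(x,t)=t(1-t)\sum_{l=0}^k\pi_l(x)\pi_l(t),\qquad A=\max_{[0,1]^2}|\kappa|.
\]
Let $h_j=2^{-j}$ for $0\le j\le J:=\lfloor(\log_2n)/(2\beta+1)\rfloor$. Level $j$
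divides $(0,1]$ into $2^j$ equal cells. If $I_j(u)=(t_0,t_0+h_j]$ is the cell
containing $u$, set
\[
(P_jg)(u)=\frac1{h_j}\int_{I_j(u)}
\kappa\Big(\frac{u-t_0}{h_j},\frac{t-t_0}{h_j}\Big)g(t)\,dt.
\]
This smoother reproduces polynomials of degree at most $k$, and its weight
vanishes at both ends of the cell.

Fine levels have little smoothing bias but are sensitive to misordering. We let
each level correct the finer ones. For fixed $(u,q)$, put
$x_j=(P_jg_s(\cdot,q))(u)$ and $\tau_j=AHh_j^\beta$, and compute
\begin{equation}\label{eq:clip}
z_J=x_J,\qquad z_j=\operatorname{clip}_{[x_j-\tau_j,\,x_j+\tau_j]}(z_{j+1}),
\quad j=J-1,\dots,0,
\end{equation}
where clipping returns the nearest point of the interval. Finally, set
\[
\bar\psi_s(u,q)=z_0,\qquad \hat\psi_s(u,q)=\sup_{a\le q'\le q}\bar\psi_s(u,q').
\]

\subsection{Stage 3: Fairness adjustment}

Take a power of two $M\ge\sqrt n$, with midpoints $u_i=(i-1/2)/M$. The
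\emph{observed-loss estimator} $\hat\bQ$ minimizes
\begin{equation}\label{eq:grid}
\frac1M\sum_s\hat r_s\sum_{i=1}^M\int_a^{Q_s(u_i)}\hat\psi_s(u_i,q)\,dq
\end{equation}
over the tuples in $\mathcal K$ that are constant on each grid cell
$((i-1)/M,i/M]$. As $\hat\psi_s$ is nondecreasing in $q$, this is a convex program
on a compact subset of $\mathbb R^{KM}$.

If the cost is known, one can also form the plug-in estimator $\tilde\bQ$ of
\citet{wang2026}. It minimizes $G$ over $\mathcal K$ after replacing $r_s$ by
$\hat r_s$ and $Q_s^*$ by $\hat Q_s^*(u)=\hat Z_{s,\lceil n_su\rceil}$. Given a
bound $\rho$ on the first-stage error, the \emph{combined estimator} moves a
limited distance from $\tilde\bQ$ toward $\hat\bQ$:
\[
\check\bQ=\tilde\bQ+\min\Big\{1,\frac{R}{\|\hat\bQ-\tilde\bQ\|_{\hat r}}\Big\}
(\hat\bQ-\tilde\bQ),\qquad R=\frac{3L_z\rho}{\mu}.
\]
Here $\|\bQ\|_{\hat r}^2=\sum_s\hat r_s\|Q_s\|_2^2$. By convexity,
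$\check\bQ\in\mathcal K$.

\subsection{Stage 4: Prediction}

An estimated tuple $\bQ$ gives the predictor $f_{\bQ}(x,s)=Q_s(\hat U_s(x))$,
where
\[
\hat U_s(x)=\frac{1+\#\{i:\hat Z_{s,i}<\hat f(x,s)\}+\#\{i:\hat Z_{s,i}\le\hat f(x,s)\}}{2(n_s+1)}.
\]
We use this mid-rank in place of the empirical distribution function. The latter
sends all scores tied at the top to rank one, where an $L_2$ bound says little
about $Q_s$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Assumptions}

All probabilities are conditional on the training sample, so $\hat f$ is fixed.

\begin{assumption}[First stage]\label{a:first}
For some $\rho>0$ and all $s$, $\E[\{\hat f(X,s)-f^*(X,s)\}^2\mid S=s]\le\rho^2$.
\end{assumption}

\begin{assumption}[Observed loss]\label{a:loss}
The loss is convex in $q$, and
$\E\{\sup_{q\in\mathcal I}\dot\ell(Y,q)^2\mid X,S\}\le\sigma^2$.
\end{assumption}

\begin{assumption}[Smooth slope profiles]\label{a:smooth}
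For all $s$ and $q$, the map $\psi_s(\cdot,q)$ has $k=\lceil\beta\rceil-1$
derivatives on $[0,1]$, and
$|\partial_u^k\psi_s(u,q)-\partial_u^k\psi_s(v,q)|\le H|u-v|^{\beta-k}$.
\end{assumption}

Assumption~\ref{a:loss} takes the place of knowing the cost. It covers the
pinball, Huber and logistic losses, and squared loss with bounded conditional
second moments. Assumption~\ref{a:smooth} always holds with $\beta=1$ and $H=L$.
For a larger integer $\beta$, it holds if the score densities have $\beta-1$
bounded derivatives on their supports and $\Psi$ has $\beta$ bounded derivatives
in $z$. Neither $f^*$ nor $\hat f$ needs any smoothness in $x$, and the fitted
score may have atoms.

Below, $C$ denotes constants that depend only on $K$, $r_{\min}$, $b-a$,
$\underline c$, $\bar c$, $\mu$, $L_z$, $\sigma$, $\beta$ and $H$.

\subsection{Convergence of the Slope Profiles}

The first lemma is deterministic. It says that reordering has a second-order
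effect, and that one function $D$ locates this effect for all profiles at once.

\begin{lemma}[Second-order effect of reordering]\label{lem:second}
Let $T:(0,1]\to(0,1]$ preserve Lebesgue measure. There is a function $D\ge0$ with
$\int_0^1D=\frac12\|T-\id\|_2^2$ such that, for all Lipschitz $\phi,\psi$ on
$[0,1]$,
\[
\Big|\int_0^1\phi\cdot(\psi\circ T-\psi)\Big|\le\operatorname{Lip}(\psi)\int_0^1|\phi'|\,D.
\]
\end{lemma}

Only the total mass of $D$ is small, and it may be concentrated in a few cells.
The clipping rule \eqref{eq:clip} limits the error in those cells without having
to find them.

\begin{lemma}\label{lem:profile}
Suppose Assumptions~\ref{a:score}--\ref{a:smooth} hold, and condition on group
labels with $n_s\ge nr_s/2$. There is a random function $e_s$, constant on each
cell of level $J$, such that
\[
\sup_{q\in\mathcal I}|\hat\psi_s(u,q)-\psi_s(u,q)|\le e_s(u)\ \text{ for all }u\in(0,1],
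\qquad \E\|e_s\|_2^2\le C(\rho^{2\gamma}+\eta_n).
\]
\end{lemma}

\subsection{Convergence of the Fair Quantiles and the Fair Predictor}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{a:score}--\ref{a:smooth}, for all $n\ge1$,
$p\in[1,\infty]$ and $\epsilon\ge0$,
\begin{align}
\E\|\hat\bQ-\bQ^{\fair}\|_2^2
&\le C\Big(\rho^{\frac{4\beta+2}{\beta+2}}+n^{-\frac{2\beta}{2\beta+1}}\Big),
\label{eq:unknown}\\
\E\|\check\bQ-\bQ^{\fair}\|_2^2
&\le C\Big(\rho^{\frac{4\beta+2}{\beta+2}}
+\min\big\{\rho^2,n^{-\frac{2\beta}{2\beta+1}}\big\}+n^{-1}\Big).
\label{eq:known}
\end{align}
Even if Assumption~\ref{a:smooth} fails for the chosen $\beta$ and $H$, the left
side of \eqref{eq:known} is at most $C(\rho^2+n^{-1})$.
\end{theorem}

\begin{remark}
Since $\hat\bQ$ does not use $\rho$, we may apply \eqref{eq:unknown} with the
realized first-stage error. If that error is $O_p(\rho_m)$, as in
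\citet{wang2026}, the squared error of $\hat\bQ$ is
$O_p(\rho_m^{2\gamma}+\eta_n)$. For example, take $\rho_m^2=n^{-1/3}$, the usual
rate for a twice differentiable regression function in eight dimensions with $n$
training points. Then \eqref{eq:old} gives $n^{-1/3}$, while \eqref{eq:unknown}
with $\beta=4$ gives $n^{-1/2}$. The bound includes the error of the finite grid.
\end{remark}

For a predictor $f$, let $\mathcal E(f)$ be the mean of
$\{f(X,S)-f^*_{\fair}(X,S)\}^2$ over a new observation. Theorem~\ref{thm:lip}
lets us pass from any estimator of the quantile functions to its predictor.

\begin{lemma}[From quantiles to predictions]\label{lem:transfer}
Under Assumptions~\ref{a:score}--\ref{a:first}, every estimator
$\bQ^\circ\in\mathcal Q_{\mathcal I}^K$ computed from the calibration sample
satisfies
\[
\E\,\mathcal E(f_{\bQ^\circ})\le36\,\E\|\bQ^\circ-\bQ^{\fair}\|_2^2+C(\rho^2+n^{-1}).
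\]
\end{lemma}

\begin{corollary}[Rates for the final predictor]\label{cor}
Under Assumptions~\ref{a:score}--\ref{a:first},
$\E\,\mathcal E(f_{\tilde\bQ})\le C(\rho^2+n^{-1})$. Under
Assumptions~\ref{a:score}--\ref{a:smooth},
$\E\,\mathcal E(f_{\hat\bQ})\le C(\rho^2+\eta_n)$.
\end{corollary}

\subsection{Optimality of the Rates}

The rates cannot be improved even for median regression. Take
$\ell(y,q)=|y-q|$, $\mathcal I=[0,1]$ and $\mathcal X=[0,1]^2$. Fix $K\ge2$, the
group weights, $\beta\ge1$, and the first stage
\[
\hat f(x,s)=\alpha_s+x_1/8,\qquad \alpha_1=1/8,\quad \alpha_2=\dots=\alpha_K=3/4.
\]
Let $\mathcal P$ contain the laws with these weights that satisfy
Assumptions~\ref{a:score}--\ref{a:smooth}, with $f^*$ the conditional median and
$\underline c=4$, $\bar c=16$, $\mu=1/4$, $L_z=\sigma=H=1$. Let
$\mathcal P_0\subset\mathcal P$ be the known-cost subclass in which
$\Psi(z,q)=(q-z)/2$.

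\begin{theorem}[Minimax lower bounds]\label{thm:lower}
There is $c>0$, depending only on $\beta$ and the weights, such that for all
$n\ge1$, $\rho\in(0,1]$, $p\in[1,\infty]$ and $\epsilon\in[0,1/2]$, any estimators
$\bQ^\circ$ and $f^\circ$ based on the calibration sample satisfy
\begin{align*}
\sup_{\mathcal P}\E\|\bQ^\circ-\bQ^{\fair}\|_2^2&\ge c(\rho^{2\gamma}+\eta_n),
&\sup_{\mathcal P}\E\,\mathcal E(f^\circ)&\ge c(\rho^2+\eta_n),\\
\sup_{\mathcal P_0}\E\|\bQ^\circ-\bQ^{\fair}\|_2^2
&\ge c(\rho^{2\gamma}+\min\{\rho^2,\eta_n\}+n^{-1}),
&\sup_{\mathcal P_0}\E\,\mathcal E(f^\circ)&\ge c(\rho^2+n^{-1}).
\end{align*}
If $\bQ^\circ$ ignores the calibration responses, as $\tilde\bQ$ does, then
$\sup_{\mathcal P_0}\E\|\bQ^\circ-\bQ^{\fair}\|_2^2\ge c\rho^2$.
\end{theorem}

Thus the fair prediction distributions can be learned faster than the first
stage, while individual predictions in general cannot.

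\section{Conclusion}\label{sec:conc}

We have found the minimax rates for the fair quantile functions and the fair
predictor, for a given first stage and for known or unknown cost. Calibration
responses make a closed-form cost unnecessary, and for $\beta>1$ they also reduce
the effect of first-stage error. Two questions remain. The estimator is tuned to
$\beta$ and $H$, and we have not studied how to choose them from data. The lower
bounds treat the first stage as a black box, so a structural model for $f^*$ may
permit faster rates.

\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et~al.(2023)]{bkw2023}
Balakrishnan, S., E.~H. Kennedy, and L.~Wasserman (2023). The fundamental limits
of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Campanato(1963)]{campanato}
Campanato, S. (1963). Propriet\`a di h\"olderianit\`a di alcune classi di
funzioni. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 175--188.
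\bibitem[Chzhen et~al.(2020)]{chzhen2020}
Chzhen, E., C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil (2020). Fair regression
with Wasserstein barycenters. \emph{NeurIPS} 33.
\bibitem[Feng et~al.(2026)]{feng2026}
Feng, Y., W.~Wang, R.~K.~W. Wong, and X.~Zhang (2026). Fair regression under
demographic parity: A unified framework. arXiv:2601.10623.
\bibitem[Fukuchi(2025)]{fukuchi2025}
Fukuchi, K. (2025). Meta optimality for demographic parity constrained regression
via post-processing. arXiv:2506.13947.
\bibitem[Goldenshluger and Nemirovski(1997)]{gn1997}
Goldenshluger, A. and A.~Nemirovski (1997). On spatially adaptive estimation of
nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.
\bibitem[Kallus(2023)]{kallus2023}
Kallus, N. (2023). Treatment effect risk: Bounds and inference. \emph{Management
Science} 69. arXiv:2201.05893.
\bibitem[Le~Gouic et~al.(2020)]{legouic2020}
Le~Gouic, T., J.-M. Loubes, and P.~Rigollet (2020). Projection to fairness in
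statistical learning. arXiv:2005.11720.
\bibitem[Liu and Gao(2019)]{liu2019}
Liu, H. and C.~Gao (2019). Density estimation with contamination: Minimax rates
and theory of adaptation. \emph{Electron. J. Stat.} 13. arXiv:1712.07801.
\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van~der Vaart and Wellner(1996)]{vw}
van~der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\bibitem[Wang et~al.(2026)]{wang2026}
Wang, W., X.~Zhang, and R.~K.~W. Wong (2026). Fair regression under approximate
demographic parity. arXiv:2610.25796.
\bibitem[Yang(1981)]{yang1981}
Yang, S.-S. (1981). Linear functions of concomitants of order statistics with
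application to nonparametric estimation of a regression function. \emph{J. Amer.
Statist. Assoc.} 76, 658--662.
\end{thebibliography}

\appendix
\section{Proofs of the Main Results}

We prove the regularity theorem, then the upper bounds, and last the lower bounds.

\subsection{Regularity}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Averaging all the curves over one interval preserves feasibility. Optimality then
bounds their variance on every interval, and a mean-oscillation argument in the
manner of \citet{campanato} finishes the proof. Write $Q_s=Q_s^{\fair}$.

\emph{Local variance.}
Let $I=(u_0,u_1]\subset(0,1)$ have midpoint $u_I$, and let $\bar Q_s$ be the mean
of $Q_s$ on $I$. Replace each $Q_s$ by $\bar Q_s$ on $I$. The new curves lie in
$\mathcal Q_{\mathcal I}$, and by Jensen's inequality no pairwise $L_p$ distance
increases. So \eqref{eq:vi} gives
$\sum_sr_s\int_I\psi_s(u,Q_s)(Q_s-\bar Q_s)\,du\le0$. Also
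$\int_I\psi_s(u_I,\bar Q_s)(Q_s-\bar Q_s)\,du=0$. Using Assumption~\ref{a:cost},
\begin{align*}
\mu\sum_sr_s\int_I(Q_s-\bar Q_s)^2\,du
&\le\sum_sr_s\int_I\psi_s(u_I,Q_s)(Q_s-\bar Q_s)\,du\\
&\le\sum_sr_s\int_I\{\psi_s(u_I,Q_s)-\psi_s(u,Q_s)\}(Q_s-\bar Q_s)\,du\\
&\le L\sum_sr_s\int_I|u-u_I|\,|Q_s-\bar Q_s|\,du.
\end{align*}
Let $\operatorname{Var}_I$ denote variance under the uniform law on $I$. The
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:var}
\sum_sr_s\operatorname{Var}_I(Q_s)\le(L/\mu)^2|I|^2/12.
\end{equation}

\emph{From variance to slope.}
Take $u<v$ and $d=v-u$ with $I=(u-d,v+d]\subset(0,1)$. Two independent uniform
points of $I$ fall in opposite outer thirds with probability $2/9$. By
monotonicity, $\operatorname{Var}_I(Q_s)\ge\{Q_s(v)-Q_s(u)\}^2/9$, so
$Q_s(v)-Q_s(u)\le3Ld/(\mu\sqrt{r_s})$. Subdividing a general interval shows that
each $Q_s$ is Lipschitz on $(0,1)$. Now shrink $I$ symmetrically in \eqref{eq:var}
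to a point $u$ where all the curves are differentiable. This gives
$\sum_sr_sQ_s'(u)^2\le(L/\mu)^2$ almost everywhere. Integrating and applying the
Cauchy--Schwarz inequality proves the claim.
\end{proof}

\subsection{Upper Bounds}

Let $\mathcal A$ be the event that $|\hat r_s-r_s|\le r_s/2$ for all $s$.
Chebyshev's inequality gives $\PP(\mathcal A^c)\le C/n$. All squared errors in
Theorem~\ref{thm:main} and Lemma~\ref{lem:transfer} are at most $(b-a)^2$, so it
suffices to bound them on $\mathcal A$.

We first record some facts about one group. Condition on the group labels, drop the
index $s$, and put $N=n_s$. Let $Z_i$ be the true score of the observation with
fitted score $\hat Z_i$, and $U_i=F^*(Z_i)$. Up to order, the $U_i$ are independent
uniform variables. Let $\mathbb U$ be their empirical quantile function, and set
\[
\hat\rho^2=\frac1N\sum_i(\hat Z_i-Z_i)^2,\qquad \omega=\sup_{0<t\le1}|\mathbb U(t)-t|.
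\]
The Dvoretzky--Kiefer--Wolfowitz inequality states that
$\PP(\omega>x)\le2e^{-2Nx^2}$ \citep{massart}. Moreover $\E\hat\rho^2\le\rho^2$,
$\operatorname{Var}(\hat\rho^2)\le(b-a)^2\rho^2/N$, and
$(\hat\rho-\rho)_+\le|\hat\rho^2-\E\hat\rho^2|/\rho$. Hence
\begin{equation}\label{eq:mom}
\E\omega^4\le CN^{-2},\qquad \E\hat\rho^4\le C(\rho^2+N^{-1})^2,\qquad
\E(\hat\rho-\rho)_+^2\le CN^{-1}.
\end{equation}
Define $T$ by translating $((i-1)/N,i/N]$ onto $((i'-1)/N,i'/N]$, where $i'$ is
the rank of $U_i$. Then $T$ preserves Lebesgue measure and
$\mathbb U(T(t))=U_{\lceil Nt\rceil}$. Sorting two vectors does not increase their
Euclidean distance, so the order statistics $Z_{(i)}$ obey
$N^{-1}\sum_i(Z_{(i)}-\hat Z_i)^2\le\hat\rho^2$. Thus
$N^{-1}\sum_i(Z_{(i)}-Z_i)^2\le4\hat\rho^2$. As $F^*$ is $\bar c$-Lipschitz,
$\|\mathbb U\circ T-\mathbb U\|_2\le2\bar c\hat\rho$. As $Q^*$ is
$\underline c^{-1}$-Lipschitz and $Q^*(\mathbb U(t))=Z_{(\lceil Nt\rceil)}$, the
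triangle inequality gives
\begin{equation}\label{eq:perm}
\|\mathbb U\circ T-\id\|_2\le2\bar c\hat\rho+\omega,\qquad
\|T-\id\|_2\le2\bar c\hat\rho+2\omega,\qquad
\|\hat Q^*-Q^*\|_2\le\hat\rho+\omega/\underline c.
\end{equation}
These bounds hold however ties among fitted scores are broken.

\begin{proof}[Proof of Lemma~\ref{lem:second}]
We use measure preservation twice, for $\phi\psi$ and for
$\Gamma(x)=\int_0^x\phi'\psi$:
\begin{align*}
\int_0^1\phi\cdot(\psi\circ T-\psi)
&=\int_0^1(\phi-\phi\circ T)\,(\psi\circ T)-\int_0^1(\Gamma-\Gamma\circ T)\\
&=\int_0^1\int_{T(t)}^t\phi'(w)\{\psi(T(t))-\psi(w)\}\,dw\,dt.
\end{align*}
Both claims follow from Fubini's theorem with
\[
D(w)=\int_0^1|T(t)-w|\,\mathbf 1\{w\text{ lies between }t\text{ and }T(t)\}\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Clipping lets the analysis stop at a different level for each rank. We stop just
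before the cell containing that rank holds too much of the mass of $D$.

\paragraph{Step 1: The clipping inequality.}
Fix $(u,q)$. Put $y=\psi(u,q)$ and
$\varepsilon_j=|(P_j(g-\psi)(\cdot,q))(u)|$. On $I_j(u)$, the Taylor polynomial of
degree $k$ at $u$ approximates $\psi(\cdot,q)$ within $Hh_j^\beta$. Since $P_j$
reproduces it, $|x_j-y|\le\tau_j+\varepsilon_j$. Hence
$|z_j-y|\le2\tau_j+\varepsilon_j$ for every $j$.

If clipping at level $j<J$ raises the value, then
$z_{j+1}<z_j=x_j-\tau_j\le y+\varepsilon_j$. The case where it lowers the value is
symmetric. So $|z_j-y|\le\max\{|z_{j+1}-y|,\varepsilon_j\}$. Together these give
\begin{equation}\label{eq:oracle}
|\bar\psi(u,q)-\psi(u,q)|\le\min_{0\le j\le J}\Big\{2\tau_j+\max_{i\le j}\varepsilon_i\Big\}.
\end{equation}

\paragraph{Step 2: Three sources of error.}
Let $\xi(t,q)=g(t,q)-\psi(U_{\lceil Nt\rceil},q)$. Then
\[
g(t,q)-\psi(t,q)=\{\psi(T(t),q)-\psi(t,q)\}
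+\{\psi(\mathbb U(T(t)),q)-\psi(T(t),q)\}+\xi(t,q).
\]
The weight defining $(P_j\,\cdot)(u)$, extended by zero outside $I_j(u)$, is
Lipschitz with constant $Ch_j^{-2}$ and is bounded by $Ah_j^{-1}$. We can bound the
first bracket either by Lemma~\ref{lem:second} or directly by $L|T-\id|$. Its
contribution to $\varepsilon_j$ is therefore at most $Cm_j(u)$, where
\[
m_j(u)=\min\Big\{h_j^{-2}\int_{I_j(u)}D,\ \ h_j^{-1}\int_{I_j(u)}|T-\id|\Big\}.
\]
The second bracket contributes at most $AL\omega$. With $w_l(t)=t(1-t)\pi_l(t)$,
the last term contributes at most $C\nu_j(u)$, where
\[
\nu_j(u)=\sum_{l=0}^k\sup_{q\in\mathcal I}
\Big|\frac1{h_j}\int_{I_j(u)}w_l\Big(\frac{t-t_0}{h_j}\Big)\xi(t,q)\,dt\Big|.
\]
Thus \eqref{eq:oracle} is at most
\[
e(u):=C\Big\{V(u)+\omega+\max_{j\le J}\nu_j(u)\Big\},\qquad
V(u):=\min_{0\le j\le J}\Big\{h_j^\beta+\max_{i\le j}m_i(u)\Big\}.
\]
The function $e$ is free of $q$ and constant on cells of level $J$. Since $\psi$
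is nondecreasing in $q$, it equals its own running supremum. So $e$ also bounds
$|\hat\psi-\psi|$.

\paragraph{Step 3: Misordering.}
Let $\delta=\|T-\id\|_2^2\le1$. We claim that
\begin{equation}\label{eq:V}
\|V\|_2^2\le C(h_J^{2\beta}+\delta^\gamma).
\end{equation}
If $\beta=1$, choose $j=J$ in $V$. The second entries in $m_j$ are the dyadic
averages of $|T-\id|$, which form a martingale. Doob's inequality gives
$\|\max_jm_j\|_2^2\le4\delta$, and \eqref{eq:V} follows.

Now let $\beta>1$. We may assume $\delta>0$. Put $h_*=\delta^{1/(\beta+2)}$, so
that $\delta h_*^{\beta-1}=\delta^2h_*^{-3}=\delta^\gamma$. Call a cell $I$ of
level $j$ \emph{heavy} if $\int_ID>h_j^{\beta+2}$, and \emph{light} otherwise. The
cell of level zero is light. Let $j(u)$ be the largest $j\le J$ such that
$I_0(u),\dots,I_j(u)$ are all light.

Heavy cells occur only at levels with $h_j<h_*$, and their total length at level
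$j$ is at most $\delta h_j^{-\beta-1}$. If $j(u)=j-1<J$, then $u$ lies in such a
cell. Therefore
\[
\int_0^1h_{j(u)}^{2\beta}\,du
\le h_J^{2\beta}+\sum_{j:\,h_j<h_*}(2h_j)^{2\beta}\delta h_j^{-\beta-1}
\le h_J^{2\beta}+C\delta h_*^{\beta-1}.
\]
Bounding a maximum by a sum, we also have
\begin{align*}
\int_0^1\max_{i\le j(u)}m_i(u)^2\,du
&\le\sum_ih_i^{-3}\sum_{I\text{ light, level }i}\Big(\int_ID\Big)^2\\
&\le\sum_ih_i^{-3}\,\delta\min\{\delta,h_i^{\beta+2}\}
\le C(\delta^2h_*^{-3}+\delta h_*^{\beta-1}).
\end{align*}
The last step sums two geometric series, split at $h_*$. Choosing $j=j(u)$ in $V$
proves \eqref{eq:V}.

\paragraph{Step 4: Response noise.}
Condition also on the covariates, which fixes the ordering. The responses are then
independent. By Assumptions~\ref{a:score} and \ref{a:loss} and dominated
convergence, $\dot\ell(Y_i,q)$ has mean $\psi(U_i,q)$. Each term of $\nu_j(u)$ thus
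has the form
\[
\sup_q\Big|\sum_{i=1}^Nc_i\{\dot\ell(Y_i,q)-\E\dot\ell(Y_i,q)\}\Big|,
\]
where $c_i$ is the integral of the weight over $((i-1)/N,i/N]$. By the
Cauchy--Schwarz inequality, $\sum_ic_i^2\le C/(Nh_j)$.

We use two standard inequalities \citep[Sections~2.2 and 2.3]{vw}. Let
$v(q)=(c_i\dot\ell(Y_i,q))_{i\le N}$, and let $\zeta$ be a vector of independent
random signs. By symmetrization, the second moment of the supremum is at most
$4\E\sup_q\langle\zeta,v(q)\rangle^2$. Given the responses, Dudley's inequality
bounds the $L_2$ norm of $\sup_q|\langle\zeta,v(q)-v(a)\rangle|$ by
$C\int_0^d\sqrt{\log(1+\mathcal N(x))}\,dx$. Here $d$ is the Euclidean diameter of
$\{v(q):q\in\mathcal I\}$ and $\mathcal N(x)$ is its covering number at radius $x$.

Each coordinate of $v$ is monotone. So $d=|v(b)-v(a)|$, and for $q<q'$,
\[
|v(q')-v(q)|^2\le\langle v(q')-v(q),v(b)-v(a)\rangle.
\]
The function $q\mapsto\langle v(q)-v(a),v(b)-v(a)\rangle$ takes values in
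$[0,d^2]$. Cutting this range into pieces of length $x^2$ shows that
$\mathcal N(x)\le1+d^2/x^2$. The entropy integral is thus at most $Cd$. By
Assumption~\ref{a:loss}, $\E(d^2+|v(a)|^2)\le5\sigma^2\sum_ic_i^2$. Hence
$\E\nu_j(u)^2\le C/(Nh_j)$, and summing over levels gives
$\E\max_{j\le J}\nu_j(u)^2\le C/(Nh_J)$.

\paragraph{Step 5: Conclusion.}
Since $1\le\gamma<2$, \eqref{eq:mom} and \eqref{eq:perm} give
$\E\delta^\gamma\le C(\rho^{2\gamma}+N^{-1})$. Consequently
\[
\E\|e\|_2^2\le C\{h_J^{2\beta}+\rho^{2\gamma}+N^{-1}+(Nh_J)^{-1}\}.
\]
The lemma follows because $N\ge nr_{\min}/2$ and
$n^{-1/(2\beta+1)}\le h_J<2n^{-1/(2\beta+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Strong convexity converts an error in the slopes into an error in the minimizer.
We apply this to $\hat\bQ$ and to $\tilde\bQ$, and then combine the two bounds. We
work on $\mathcal A$.

\paragraph{Step 1: Stability.}
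For bounded measurable $\chi_s$, let
$G_\chi(\bQ)=\sum_sr_s\int_0^1\int_a^{Q_s(u)}\chi_s(u,q)\,dq\,du$. Note that
$G_\psi$ differs from $G$ by a constant. Suppose that
$|\chi_s(u,q)-\psi_s(u,q)|\le\bar e_s(u)$ for all $q$, and that
$\bQ\in\mathcal K$ has $G_\chi(\bQ)\le G_\chi(\bQ^{\fair})$. By \eqref{eq:vi} and
strong convexity,
\[
\tfrac\mu2\|\bQ-\bQ^{\fair}\|_2^2\le G_\psi(\bQ)-G_\psi(\bQ^{\fair})
\le G_{\psi-\chi}(\bQ)-G_{\psi-\chi}(\bQ^{\fair})
\le\|\bar{\mathbf e}\|_2\,\|\bQ-\bQ^{\fair}\|_2.
\]
Therefore
\begin{equation}\label{eq:stab}
\|\bQ-\bQ^{\fair}\|_2\le(2/\mu)\|\bar{\mathbf e}\|_2.
\end{equation}

\paragraph{Step 2: The observed-loss estimator.}
On the $i$th grid cell, take $\chi_s(u,q)=(\hat r_s/r_s)\hat\psi_s(u_i,q)$. Then
$G_\chi$ equals \eqref{eq:grid} on step tuples. Averaging $\bQ^{\fair}$ over each
grid cell gives a step tuple in $\mathcal K$. By Jensen's inequality this does not
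increase $G_\chi$, since $\chi_s$ is nondecreasing in $q$. So
$G_\chi(\hat\bQ)\le G_\chi(\bQ^{\fair})$. The grid refines level $J$, so we may take
\[
\bar e_s(u)=\tfrac32\{e_s(u)+L/M\}+\sigma|\hat r_s/r_s-1|.
\]
Now \eqref{eq:unknown} follows from \eqref{eq:stab}, Lemma~\ref{lem:profile},
$M^{-2}\le n^{-1}$ and $\E(\hat r_s-r_s)^2\le n^{-1}$.

\paragraph{Step 3: The plug-in estimator.}
Take $\chi_s(u,q)=(\hat r_s/r_s)\Psi(\hat Q_s^*(u),q)$ and
$\bar e_s=L_z|\hat Q_s^*-Q_s^*|+\sigma|\hat r_s/r_s-1|$. Put
$\Upsilon=C\sum_s\{(\hat\rho_s-\rho)_++\omega_s+|\hat r_s-r_s|\}$. By
\eqref{eq:stab}, \eqref{eq:perm} and \eqref{eq:mom},
\begin{equation}\label{eq:plug}
\|\tilde\bQ-\bQ^{\fair}\|_2\le2L_z\rho/\mu+\Upsilon,\qquad
\E(\Upsilon^2\mathbf 1_{\mathcal A})\le C/n.
\end{equation}
This is a finite-sample form of \eqref{eq:old}. It uses only
Assumptions~\ref{a:score}--\ref{a:first}.

\paragraph{Step 4: The combined estimator.}
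On $\mathcal A$ we have
$\frac12\|\cdot\|_2^2\le\|\cdot\|_{\hat r}^2\le\frac32\|\cdot\|_2^2$. Let
$\mathcal B$ be the $\|\cdot\|_{\hat r}$-ball of radius $R$ around $\tilde\bQ$. By
\eqref{eq:plug}, $\bQ^{\fair}$ is within $2\Upsilon$ of $\mathcal B$. The estimator
$\check\bQ$ is the projection of $\hat\bQ$ on $\mathcal B$. Projection is
nonexpansive and $\mathcal B$ has diameter $2R$, so
\[
\|\check\bQ-\bQ^{\fair}\|_{\hat r}
\le\min\{2R,\|\hat\bQ-\bQ^{\fair}\|_{\hat r}\}+2\Upsilon.
\]
The first entry gives the risk bound $C(\rho^2+n^{-1})$ without
Assumption~\ref{a:smooth}. The second gives $C(\rho^{2\gamma}+\eta_n)$. The smaller
of these is bounded by the right side of \eqref{eq:known}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
If a monotone estimate exceeds a Lipschitz target at one rank, it also does so at
slightly higher ranks. This lets us replace the estimated rank by a shifted
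uniform rank. The end of the rank interval needs a separate bound.

Fix a group and condition on labels in $\mathcal A$. For a new observation from
this group, let $\hat Z$, $\hat U$ and $U$ be its fitted score, mid-rank and true
rank. The rank $U$ is uniform and independent of the calibration sample. Write
$\PP_*$ and $\E_*$ for probability and expectation given that sample.

\emph{Error in the rank.}
Add the new observation to the sample, and order the $N+1$ fitted scores with ties
broken at random. Its position $i_*$ is uniform and independent of the ordered
list. The mean of $(i_*-1/2)/(N+1)$ over the tie-breaking is $\hat U$. Apply
Jensen's inequality, then \eqref{eq:perm} and \eqref{eq:mom} for the enlarged
sample:
\begin{equation}\label{eq:rank}
\E(\hat U-U)^2\le\E\frac1{N+1}\sum_{i=1}^{N+1}\Big(U_i-\frac{i-1/2}{N+1}\Big)^2
\le\E\|\mathbb U\circ T-\id\|_2^2\le C(\rho^2+N^{-1}).
\end{equation}

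\emph{Mass near the endpoint.}
Return to the original sample. For $1\le j\le N$, let
$v_j=\PP_*(\hat Z>\hat Z_{N-j+1})$, and put $\Xi=\max_j(v_j-2j/N)_+$. We claim that
\begin{equation}\label{eq:end}
\PP_*(\hat U\ge1-y)\le8y+\Xi\quad(y\ge0),\qquad \E\Xi\le32/N.
\end{equation}
Let $j=\lfloor2(N+1)y\rfloor$. If $\hat U\ge1-y$, then
$\#\{i:\hat Z_i\ge\hat Z\}\le j-1$. This is impossible for $j=0$. For
$1\le j\le N$ it has probability $v_j\le8y+\Xi$. For $j>N$ we have $8y\ge1$. This
proves the first bound.

By the quantile transform, $v_j$ is stochastically at most the $j$th smallest of
$N$ uniform variables, even if the fitted score has atoms. A binomial variable with
mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. Hence
$\PP\{v_j>(2j+x)/N\}\le e^{-(2j+x)/8}$ for $x\ge0$. Summing over $j$ gives
$\PP(N\Xi>x)\le4e^{-x/8}$, and the second bound follows.

\emph{Comparison of the curves.}
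Write $Q=Q_s^{\fair}$ and $Q^\circ=Q_s^\circ$. By Theorem~\ref{thm:lip}, $Q$ is
Lipschitz with constant $\Lambda=L/(\mu\sqrt{r_s})$. For $t>0$, let
$B_t=\{u\in(0,1):Q^\circ(u)-Q(u)>\Lambda t\}$, with length $|B_t|$.

Suppose that $Q^\circ(\hat U)-Q(U)>2\Lambda t$ and $|\hat U-U|\le t$. By
monotonicity of $Q^\circ$, the set $[\hat U,U+t]\cap(0,1)$ lies in $B_t$. So either
$U+t\in B_t$, or $[\hat U,1)\subset B_t$ and hence $\hat U\ge1-|B_t|$. By
\eqref{eq:end},
\[
\PP_*\{Q^\circ(\hat U)-Q(U)>2\Lambda t\}\le\PP_*(|\hat U-U|>t)+9|B_t|+\Xi.
\]
Multiply by $8\Lambda^2t$ and integrate over $0<t<(b-a)/(2\Lambda)$:
\[
\E_*\{Q^\circ(\hat U)-Q(U)\}_+^2
\le4\Lambda^2\E_*(\hat U-U)^2+36\|(Q^\circ-Q)_+\|_2^2+(b-a)^2\Xi.
\]
Reversing the order of the scores replaces $\hat U$ by $1-\hat U$, so the same
argument bounds the negative part. Add the two bounds, use \eqref{eq:rank} and
\eqref{eq:end}, and sum over the groups.
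\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Lemma~\ref{lem:transfer} with \eqref{eq:plug} and with \eqref{eq:unknown}. In
the second case we may assume $\rho\le b-a$, so that $\rho^{2\gamma}\le C\rho^2$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build a family in which the fair solution is explicit, and perturb it once for
each term. The first-stage term comes from spreading the score slightly around
$\hat f$ in a way that the sample cannot detect.

We use Assouad's lemma in the following form \citep[Chapter~2]{tsybakov}. Let laws
be indexed by $\{0,1\}^B$, and let the squared loss add over $B$ disjoint regions.
Suppose the target on region $i$ depends only on bit $i$, and its two values are at
squared distance at least $\Delta^2$. If the sample laws of neighboring indices are
within total variation $1/2$, the maximal risk is at least $B\Delta^2/16$. The case
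$B=1$ is Le Cam's two-point bound. By Pinsker's inequality, a Kullback--Leibler (KL)
divergence of at most $1/2$ suffices. Below, $c_0\le1/4$ is a sufficiently small
positive constant depending only on $\beta$ and the weights.

\paragraph{Step 1: A solvable family.}
For $z\in[0,1]$ and $\lambda\in[1/4,3/4]$, let $R_{z,\lambda}$ have density
$\lambda/2$ on $[0,1]$, mass $(1-\lambda z)/2$ at $-1$, and mass
$\{1-\lambda(1-z)\}/2$ at $2$. Under this law,
$\partial_q\E|Y-q|=\lambda(q-z)$ on $[0,1]$, so the median is $z$. The law is
affine in $z$. The density and both masses are at least $1/8$, so bounding KL by
the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(R_{z,\lambda},R_{z',\lambda'})\le C\{(z-z')^2+(\lambda-\lambda')^2\}.
\end{equation}
In every model below, $Y$ given $(X,S)$ has law $R_{z,\lambda(z)}$ with
$z=f^*(X,S)$. In the \emph{base model}, $X$ is uniform and independent of $S$,
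$f^*=\hat f$, and $\lambda\equiv1/2$.

Let $d=5/8-\epsilon$, $d_1=(1-r_1)d$, and $d_s=-r_1d$ for $s\ge2$. For a continuous
nondecreasing $W:[0,1]\to[0,1/4]$, consider $Q_s=\alpha_s+d_s+W$. This tuple is
feasible, with $Q_s-Q_1=\epsilon$ for $s\ge2$. We claim that
\begin{equation}\label{eq:verify}
\psi_s(u,Q_s(u))=d_s/2\ \text{ for all }s,u\quad\Longrightarrow\quad\bQ=\bQ^{\fair}.
\end{equation}
Indeed, the left side of \eqref{eq:vi} then equals
$\frac12r_1d\sum_{s\ge2}r_s\{\epsilon-\int(Q_s^\circ-Q_1^\circ)\}$, which is
nonnegative for $\bQ^\circ\in\mathcal K$. In particular,
\begin{equation}\label{eq:shift}
\lambda\equiv\tfrac12,\ \ Q_s^*=\alpha_s+W\ \text{ for all }s
\quad\Longrightarrow\quad Q_s^{\fair}=Q_s^*+d_s,\ \ f^*_{\fair}(x,s)=f^*(x,s)+d_s.
\end{equation}

To check membership in $\mathcal P$, say that a smooth function has \emph{size}
$(t,h)$ if its $j$th derivative is bounded by $Cth^{-j}$ for $0\le j\le k+1$.
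Suppose $h\le1$ and $t\le c_0h^\beta$. Then the function and its first derivative
are bounded by $Cc_0$. Its $k$th derivative changes by at most
$Cth^{-k}\min\{1,|u-v|/h\}\le Cc_0|u-v|^{\beta-k}$ between $u$ and $v$. In the base
model the score density is $8$, and the H\"older constant is at most $1/16$.
Perturbing $Q_s^*$ or $\psi_s(\cdot,q)$ by functions of such a size therefore
preserves the density bounds and Assumption~\ref{a:smooth}.

Fix a nonzero smooth $\varphi:\mathbb R\to[0,1]$ with compact support in $(0,1)$.

\paragraph{Step 2: The terms $\rho^{2\gamma}$ and $\rho^2$.}
Put $h=\rho^{2/(\beta+2)}/3$, $\tau=c_0h^{\beta-1}$ and
$\theta(v)=\tau\varphi(v/h-1)$. For $v\in[0,1]$ and $w\in[0,1)$, define
\[
Z(v,w)=v+h\mathbf 1\{w<\theta(v)\}-h\mathbf 1\{w\ge1-\theta(v)\}.
\]
It lies in $[0,1]$, and $\int_0^1Z(v,w)\,dw=v$. For independent uniform arguments,
$Z$ has density $1+\theta(z+h)-2\theta(z)+\theta(z-h)\ge1/2$ on $[0,1]$. Its
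distribution function is
\[
F(z)=z+\tau h\Phi(z/h),\qquad
\Phi(x)=\int_0^x\{\varphi(y)-2\varphi(y-1)+\varphi(y-2)\}\,dy,
\]
where $\Phi$ is nonzero and supported in $(0,3)$. We have
$F^{-1}(u)-u=-\tau h\,\Phi\{(\id+\tau\Phi)^{-1}(u/h)\}$. As $|\tau\Phi'|\le1/2$,
this function has size $(c_0h^\beta,h)$. Moreover,
\begin{equation}\label{eq:sep}
\|F^{-1}-\id\|_2^2=\int\{z-F(z)\}^2\,dF(z)\ge\tfrac12\tau^2h^3\|\Phi\|_{L_2(\mathbb R)}^2
\ge c\rho^{2\gamma}.
\end{equation}

Divide the range of $x_2$ into $n^2$ equal cells. For
$\mathbf w\in[0,1)^{n^2}$ and $x_2$ in cell $i$, set
\[
f^*_{\mathbf w}(x,s)=\alpha_s+\tfrac18Z\big(x_1,(n^2x_2+w_i)\bmod1\big).
\]
Keep the other features of the base model. For every $\mathbf w$, the second
argument of $Z$ is uniform and independent of $X_1$. Thus
$Q_s^*=\alpha_s+F^{-1}/8$, and in each group
\[
\E(f^*_{\mathbf w}-\hat f)^2=\frac{\tau h^3}{32}\int\varphi\in[c\rho^2,\rho^2].
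\]
So these laws belong to $\mathcal P_0$. By \eqref{eq:shift} and \eqref{eq:sep},
each has fair quantiles at squared distance at least $c\rho^{2\gamma}$ from those
of the base model. Each has a fair predictor at squared distance at least $c\rho^2$
from that of the base model.

Now draw the $w_i$ independently and uniformly. With probability at least $1/2$,
the $n$ observed values of $X_2$ occupy distinct cells. Given such covariates, the
responses under the mixture are independent. By affinity in $z$, each has law
\[
\int_0^1R_{\alpha_s+Z(x_1,w)/8,\,1/2}\,dw=R_{\hat f(x,s),\,1/2}.
\]
Hence the mixture is within total variation $1/2$ of the base sample law.

Let $\Delta^2$ denote either of the two separations. Consider the event that the
estimate is at distance at least $\Delta/2$ from the base target. Either this event
has probability at least $1/4$ in the base model, or its complement has probability
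at least $1/4$ for some $\mathbf w$. In both cases some risk is at least
$\Delta^2/16$. This gives $\rho^{2\gamma}$ for the quantiles and $\rho^2$ for the
predictor, on $\mathcal P_0$ and hence on $\mathcal P$.

\paragraph{Step 3: The term $\min\{\rho^2,\eta_n\}$.}
Let $B=\lceil n^{1/(2\beta+1)}\rceil$. For $\mathbf v\in\{0,1\}^B$, put
\[
\varphi_{\mathbf v}(u)=t\sum_{i=1}^Bv_i\,\varphi(Bu-i+1),
\]
which has size $(t,1/B)$. Take $t=c_0\min\{\rho,B^{-\beta}\}$, and change the base
model by setting $f^*=\hat f+\varphi_{\mathbf v}(x_1)$. These laws lie in
$\mathcal P_0$, and \eqref{eq:shift} gives
\begin{equation}\label{eq:cube}
Q_s^{\fair}(u)=\alpha_s+d_s+u/8+\varphi_{\mathbf v}(u).
\end{equation}
By \eqref{eq:kl}, neighboring sample laws have KL divergence at most
$Cnt^2/B\le Cc_0^2$. Each bit has squared separation $t^2\|\varphi\|_2^2/B$.
Assouad's lemma gives a risk of order at least $t^2$, which is of order
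$\min\{\rho^2,\eta_n\}$.

\paragraph{Step 4: The term $\eta_n$ for unknown cost.}
Now take $t=c_0B^{-\beta}$, keep $f^*=\hat f$, and set
\[
\lambda(\alpha_s+u/8)=\frac{d_s}{2\{d_s+\varphi_{\mathbf v}(u)\}},\qquad u\in[0,1],
\]
with $\lambda=1/2$ elsewhere. This is well defined, since group $1$ has its own
score interval and the other groups share $\alpha_s$ and $d_s$. As
$|d_s|\ge r_{\min}/8$, the function $\lambda-1/2$ has size $(t,1/B)$. The same is
then true of the change in each $\psi_s(\cdot,q)$. For small $c_0$, the slope
$\Psi(z,q)=\lambda(z)(q-z)$ satisfies Assumption~\ref{a:cost} with the stated
constants, so these laws lie in $\mathcal P$.

The choice of $\lambda$ makes the tuple in \eqref{eq:cube} satisfy
\eqref{eq:verify}. Hence \eqref{eq:cube} again gives the fair quantiles, and
$f^*_{\fair}(x,s)=Q_s^{\fair}(x_1)$. The calculation of Step 3 yields a risk of at
least $c\eta_n$ for both targets.

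\paragraph{Step 5: The term $n^{-1}$.}
Put $t=c_0n^{-1/2}$. Change the base model by giving $X_1$ the density $1+t(1-2x)$,
either in all groups or in group $1$ only. As in Step 2, the affected score
quantiles change by a function of size $(t,1)$. Both laws lie in $\mathcal P_0$, and
their sample laws are within KL divergence $c_0^2/3$ of the base model. The mean
score in an affected group falls by $t/48$.

If all groups are changed, \eqref{eq:shift} shows that $\bQ^{\fair}$ moves by at
least $t/48$. If only group $1$ is changed, then under the new law the base fair
predictor has a mean gap of $\epsilon+t/48$ between groups $2$ and $1$. The new fair
predictor has a mean gap of at most $\epsilon$. The two predictors are therefore at
$L_2$ distance at least $ct$. This holds under either covariate law, because the
density ratio lies in $[1/2,3/2]$. The two-point bound gives $c/n$ for both targets.

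\paragraph{Step 6: Estimators that ignore the responses.}
The base model and the model with $f^*=\hat f+\rho/8$ both lie in $\mathcal P_0$,
and they have the same law of $(X,S)$. By \eqref{eq:shift}, their fair quantiles are
$\rho/8$ apart. This proves the last claim of the theorem. The other claims follow
from Steps 2--5, since a maximum of at most three terms is at least one third of
their sum.
\end{proof}

\end{document}
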